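\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Secure Computation of Randomized Functions\\ by Public Discussion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Any number of users observe a finite memoryless source, take turns broadcasting messages, and compute a randomized function. Privacy is required against a set of honest-but-curious users that includes everyone with an output. We ask whether block coding, with vanishing error and vanishing leakage per sample, makes more functions securely computable. We show that for a fixed speaking order it does not, whatever the input distribution: a single copy can then be computed with perfect security in the same order. This was known for two users. When the number of messages is unrestricted, we show that a single copy can be computed with arbitrarily small error and leakage, provided that at most two users speak or that the speakers' inputs have full support. In these settings we characterize the securely computable deterministic functions by a polynomial-time test. For one message and any number of receivers, we give the optimal rate of every securely computable randomized function in closed form.
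\end{abstract}

\section{Introduction}
In secure computation, users compute a function of their inputs without learning more than their own inputs and outputs reveal. The deterministic functions that two users can compute with information-theoretic security were characterized by Kushilevitz \cite{Kus} and Beaver \cite{Bea}. The characterization was extended to statistical security in \cite{MPR,KMR}, and to many users with public communication in \cite{KMR}. These works concern a single copy of the function.

Information theory suggests a weaker requirement: compute $n$ independent copies and leak $o(n)$ bits. Data \cite{Data} and Data and Prabhakaran \cite{DP} studied it for randomized functions of two users. For one message with privacy against the receiver, \cite{DP} showed that this asymptotic security is attainable only if perfect security is. It also gave a single-letter optimal rate, which takes a closed form when the inputs have full support. Data, Kurri, Ravi, and Prabhakaran \cite{DKRP} extended the equivalence to two users and any fixed number of rounds. The equivalence is not automatic. It fails when only a function of the inputs has to be hidden from an eavesdropper (see \cite{TNG} and \cite[Remark 2]{DKRP}; a related model is studied in \cite{KP}). Asymptotic models with more users have been studied under a weaker privacy condition \cite{LA} and through leakage rates \cite{CK}. To our knowledge, the equivalence has not been established for three or more users with arbitrarily correlated inputs.

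The two-user method does not extend. It isolates coordinate $i$ by disclosing the past of one input and the future of the other. With a third user, this disclosure can destroy privacy. Suppose that two users hold the same $n$ uniform bits and announce their parity. A third user learns one bit in total, but after the disclosure he learns all of coordinate $i$. If the other coordinates stay hidden instead, they act as secret correlated randomness, which a single-copy protocol does not have.

In this paper we prove the equivalence for any number of users, any input distribution, and any fixed speaking order (Theorem~\ref{thm:fixed}). With two speakers, or with speakers whose inputs have full support, the loss in our reduction does not depend on the number of messages (Theorem~\ref{thm:unbounded}). We use these results to characterize deterministic functions (Theorem~\ref{thm:det}) and to find the optimal rate for one speaker and many receivers (Theorem~\ref{thm:rate}). One case remains open: an unbounded number of messages among three or more speakers whose inputs lack full support.

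Our method discloses the other coordinates except for a small random fraction, which absorbs the leakage. We then show that, at a suitable scale, the hidden coordinates are of no use as correlated randomness. To do so we test each message on a second, much larger, random set of coordinates on which only its speaker's input is disclosed. Conditioning on random coordinates is the idea behind the pinning lemma \cite{Mon,RT}, and we differentiate in an erasure probability as in the area theorem \cite{AKB}. The full-support case uses the familiar device of making inputs conditionally independent \cite{BJKS}. We also use the common part of G\'acs and K\"orner \cite{GK}, correlated sampling \cite{Hol}, and soft covering \cite{Cuff}.

Section~\ref{sec:def} gives the model and the results. Section~\ref{sec:main} proves Theorems~\ref{thm:fixed} and~\ref{thm:unbounded}, and Section~\ref{sec:rate} proves Theorem~\ref{thm:rate}. The remaining proofs are in the appendices.

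\smallskip\noindent{\bf Notation.}
All alphabets are finite, logarithms are to base 2, $h$ is the binary entropy, and $\|\cdot\|$ is the total variation distance. Subscripts on sources index users, and brackets index coordinates. Thus $X_j[i]$ is coordinate $i$ of the block $X_j^n$, while $X[{<}i]$, $X[{>}i]$, and $X[-i]$ are the earlier, later, and other coordinates of $X^n$. We write $M^t=(M_1,\ldots,M_t)$. We use Pinsker's inequality in the form $\|p-p'\|\le\sqrt{D(p\|p')}$.

\section{Problem Definition and Statements of Results}\label{sec:def}
There are $k\ge2$ users. A problem is a pair $(q,\A)$. Here $q$ is the joint p.m.f.\ on $\X\times\Z$ of the inputs $X=(X_1,\ldots,X_k)$ and the desired outputs $Z=(Z_1,\ldots,Z_k)$, and $\A$ is the nonempty set of users against whom privacy is required. Users outside $\A$ have no output, that is, their $Z_j$ is constant. We put
\[
\Xi=(X,Z),\qquad \Xi_l=(X_l,Z_l),\qquad \Xi_{-l}=(\Xi_j)_{j\ne l}.
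\]

A protocol has a block length $n$ and a \emph{speaking order} $\sigma=(\sigma_1,\ldots,\sigma_r)$, with $r\ge1$. The inputs $X^n$ are i.i.d. At step $t$, user $\sigma_t$ draws a message $M_t$ from a distribution determined by $(X_{\sigma_t}^n,M^{t-1})$, and everyone hears it. Let $M=M^r$. At the end each user $l$ independently draws an output $\hat Z_l^n$ from a distribution determined by $(X_l^n,M)$.

\begin{defn}
A protocol is \emph{$\epsilon$-secure} if
\[
\|p_{X^n\hat Z^n}-q^n\|\le\epsilon
\quad\text{and}\quad
I(M;X^n,\hat Z^n\,|\,X_l^n,\hat Z_l^n)\le n\epsilon\ \text{ for all } l\in\A .
\]
It is \emph{one-shot} if $n=1$, and \emph{perfectly secure} if it is one-shot and $0$-secure. A problem is computable with \emph{asymptotic security} by a class of protocols if the class contains an $\epsilon$-secure protocol for every $\epsilon>0$.
\end{defn}
The leakage to a coalition is at most the leakage to any of its members, so coalitions that meet $\A$ need no separate condition. The model with privacy in \cite{DP} is the case $k=2$, $\A=\{2\}$, $\sigma=(1)$.

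\subsection{Feasibility for Randomized Functions}
\begin{thm}\label{thm:fixed}
Let $(q,\A)$ be any problem and $\sigma$ any speaking order. The problem is computable with asymptotic security by protocols of order $\sigma$ if and only if it has a perfectly secure protocol of order $\sigma$. The messages of the latter need at most $|\X||\Z|+k$ values each.
\end{thm}

In the next theorem the number of messages may grow arbitrarily fast with $n$ and $1/\epsilon$.

\begin{thm}\label{thm:unbounded}
Let $(q,\A)$ be any problem, and let $\Sp$ be a set of users such that
\begin{equation}\label{eq:hyp}
|\Sp|\le2,\quad\text{or}\quad X_{\Sp}=(X_j)_{j\in\Sp}\text{ has full support on }\textstyle\prod_{j\in\Sp}\X_j .
\end{equation}
For every $\eta>0$ there is an $\epsilon>0$ with the following property. Every $\epsilon$-secure protocol whose speakers lie in $\Sp$, of any block length and with any number of messages, yields an $\eta$-secure one-shot protocol with the same speaking order.
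\end{thm}
Condition \eqref{eq:hyp} places no restriction on the number of silent users or on their inputs.

\subsection{Characterization for Deterministic Functions}
Join two points of the support of $q$ if they agree in $\Xi_l$ for some $l\in\A$. Let $K$ be the connected component that contains $\Xi$. This is the G\'acs--K\"orner common part of $(\Xi_l)_{l\in\A}$. It is a function of each $\Xi_l$, $l\in\A$, and anything else with this property is a function of $K$.

Suppose that $Z$ is a function of $X$, so that $K$ is a function on the support $\Omega$ of $X$. A nonempty set $B\subseteq\Omega$ is \emph{$j$-connected} if it becomes connected when we join those of its points that agree in $x_j$ or in $K$. It is \emph{resolved} if, for each $l\in\A$, the value of $K$ on $B$ is determined by $x_l$. It is \emph{forbidden} for $\Sp$ if it is $j$-connected for every $j\in\Sp$ and is not resolved.

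\begin{thm}\label{thm:det}
Let $Z$ be a function of $X$, and consider protocols whose speakers lie in a nonempty set $\Sp$. The following are equivalent.
\begin{enumerate}
\item There is a perfectly secure protocol.
\item The problem is computable with asymptotic security in some fixed speaking order.
\item Each $Z_l$ is a function of $(X_l,K)$, and no set is forbidden for $\Sp$.
\end{enumerate}
Condition 3 can be tested in time polynomial in the size of the table of the function on $\Omega$. If \eqref{eq:hyp} holds, the conditions are also equivalent to computability with asymptotic security with no bound on the number of messages.
\end{thm}

\begin{remark}
Let $(X_1,X_2)$ be uniform on $\{00,01,11\}$, and let user 3 be silent and have no input. Suppose that all three users are in $\A$ and must output $X_1\oplus X_2$. If any two users are merged, the resulting two-user problem has a perfectly secure protocol, so two-user results give no obstruction. But $K=X_1\oplus X_2$, and $\Omega$ is forbidden for $\Sp=\{1,2\}$. Hence every protocol with small error leaks a number of bits linear in $n$, however many messages it uses.
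\end{remark}

\subsection{Optimal Rate With One Speaker}
Let $\sigma=(1)$. A rate $R$ is \emph{achievable} if, for every $\epsilon>0$, there is an $\epsilon$-secure protocol whose message takes at most $2^{nR}$ values. Let $R_S$ be the infimum of the achievable rates. Define the random variable
\[
W_l=q_{\Xi_{-l}|\Xi_l}(\,\cdot\,|\,\Xi_l).
\]
It is the posterior that user $l$ forms about everyone else from his own input and output.

\begin{thm}\label{thm:rate}
If the problem has a perfectly secure protocol of order $(1)$, then
\[
R_S=\max_{l\in\A}H(W_l|X_l).
\]
Otherwise no rate is achievable.
\end{thm}
For one receiver and inputs with full support, this is the formula of \cite[Theorem 4]{DP}. Without privacy, the problem with many receivers contains index coding \cite{BBJK}, for which no such formula is known.

\begin{remark}\label{rem:simul}
It matters that the users speak in turn. Suppose instead that two senders see a public coin and then speak simultaneously. Appendix~\ref{app:simul} gives a function that has no perfectly secure protocol in that model, although $n$ copies can be computed exactly with leakage $O(\log n)$.
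\end{remark}

\section{Proofs of Theorem~\ref{thm:fixed} and Theorem~\ref{thm:unbounded}}\label{sec:main}
Put $\lambda=\log|\X|$ and $\varphi(\delta)=h(\delta)+\delta\log(|\X||\Z|)$ for $\delta\le1/2$.

We use the following \emph{continuity bound}. If two laws of $(A,B,C)$ are within distance $\delta\le1/2$, and $A$ ranges over a set of size $N$, then their values of $I(A;B|C)$ differ by at most $2h(\delta)+2\delta\log N$. To see this, couple the laws optimally and condition on whether the two samples agree. This shows that $H(A|C)$ and $H(A|B,C)$ each change by at most $h(\delta)+\delta\log N$. The bound does not depend on the alphabets of $B$ and $C$.

Fix an $\epsilon$-secure protocol with $\epsilon\le1/2$. Since $p_{X^n\hat Z^n}$ and $q^n$ have the same $X^n$-marginal, we can define $Z^n$ on the same probability space so that $\Xi^n=(X^n,Z^n)$ has law exactly $q^n$ and $\Pr\{Z^n\ne\hat Z^n\}\le\epsilon$. Let $\epsilon_1=\epsilon+2\varphi(\epsilon)$. For $l\in\A$, the continuity bound gives
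\begin{align}
I(M;\Xi^n|\Xi_l^n)&\le n\epsilon_1,\label{eq:priv}\\
I(Z_l^n;\Xi_{-l}^n|X_l^n,M)&\le n\epsilon_1.\label{eq:out}
\end{align}
For \eqref{eq:out}, note that the left side is zero with $\hat Z^n$ in place of $Z^n$.

\subsection{Reduction to the Common Part}
\begin{lem}\label{lem:common}
There is an $\epsilon_2\ge\epsilon_1$, which depends only on $\epsilon$ and the problem and tends to $0$ with $\epsilon$, such that
\begin{equation}\label{eq:K}
I(M;\Xi^n|K^n)\le n\epsilon_2,\qquad I(K^n;X^n|X_l^n,M)\le n\epsilon_2\quad(l\in\A).
\end{equation}
If $\epsilon$ is below a positive constant that depends only on the problem, then
\begin{equation}\label{eq:factor}
q(z|x,\kappa)=\prod_{l\in\A}q(z_l|x_l,\kappa)
\end{equation}
for every possible value $(x,\kappa)$ of $(X,K)$.
\end{lem}
\begin{proof}
For a p.m.f.\ $\pi$ on the support of $q$ and a function $G$ of $\Xi$, let
\[
d_G(\pi)=D(\pi\|q)-D(\pi_G\|q_G).
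\]
This is continuous and nonnegative, and it vanishes exactly when $\pi/q$ is a function of $G$. Hence $d_K$ vanishes wherever $\sum_{l\in\A}d_{\Xi_l}$ does. By compactness, for each $\delta>0$ there is a $C_\delta$ with $d_K\le\delta+C_\delta\sum_{l\in\A}d_{\Xi_l}$. Averaging over the posteriors of $\Xi$ given any random variable $V$, we get
\[
I(V;\Xi|K)\le\delta+C_\delta\sum_{l\in\A}I(V;\Xi|\Xi_l).
\]
Apply this to coordinate $i$ with $V=(M,\Xi[{<}i],K[{>}i])$. In the $l$-th term on the right, replace $K[{>}i]$ by $\Xi_l[{>}i]$, which can only increase the term. Summing over $i$ with the chain rule and using \eqref{eq:priv} gives $I(M;\Xi^n|K^n)\le n(\delta+kC_\delta\epsilon_1)$. Let $\epsilon_2=\epsilon_1+\inf_\delta(\delta+kC_\delta\epsilon_1)$. This proves the first bound in \eqref{eq:K}. The second follows from \eqref{eq:out}, because $K$ is a function of $(X_l,Z_l)$. For the same reason,
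\begin{align*}
nI(Z_l;\Xi_{-l}|X_l,K)
&\le I(M;\Xi_{-l}^n|X_l^n,K^n)+I(Z_l^n;\Xi_{-l}^n|X_l^n,K^n,M)\\
&\le I(M;\Xi^n|K^n)+I(Z_l^n;\Xi_{-l}^n|X_l^n,M)\le2n\epsilon_2 .
\end{align*}
The numbers $I(Z_l;\Xi_{-l}|X_l,K)$ depend only on the problem. So they are all zero if $\epsilon$ is small enough, and this gives \eqref{eq:factor}.
\end{proof}

\subsection{Isolating One Coordinate}
An \emph{observation} $F$ is the output of a channel with input $X$, whose output alphabet contains $\X$ and an erasure symbol $\bot$. It is an \emph{$(a,\beta)$-observation} if
\[
\Pr\{F=\bot\,|\,X=x\}\ge a>0\ \text{ for all }x,\qquad \Pr\{F\ne X\}\le\beta\le1/2.
\]
Let $E_a$ be the observation that equals $\bot$ with probability $a$ and $X$ otherwise.

Given an observation, obtain $F^n$ by passing the coordinates of $X^n$ through independent copies of its channel. Let $J$ be uniform on $\{1,\ldots,n\}$ and independent of everything else. Define
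\[
X^*=X[J],\qquad K^*=K[J],\qquad Q=(J,F[-J]),\qquad U=(Q,M).
\]
The pair $(X^*,K^*)$ has the law of $(X,K)$ and is independent of $Q$. Our candidate for a one-shot transcript is $U$. The next lemma shows that it is nearly private, and that it nearly suffices for each user in $\A$ to sample $K^*$.

\begin{lem}\label{lem:local}
For every $(a,\beta)$-observation and every $l\in\A$,
\[
I(U;X^*|K^*)\le\epsilon_2/a,\qquad I(K^*;X^*|U,X_l^*)\le2\epsilon_2/a+4\varphi(\beta).
\]
\end{lem}
\begin{proof}
Let
\[
e(\alpha)=\frac1n\sum_iI(M,E_\alpha[-i],K[-i];X[i]\,|\,K[i])=\frac1n\sum_iI(M;X[i]\,|\,K^n,E_\alpha[-i]).
\]
By data processing in the first expression, $e$ is nonincreasing. Give the coordinates independent labels uniform on $[0,1]$, and expand $I(M;X^n|K^n)$ by the chain rule in decreasing order of label. If coordinate $i$ has label $\alpha$, each other coordinate independently comes after it with probability $\alpha$. Averaging over the labels gives
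\[
\int_0^1e(\alpha)\,d\alpha=\frac1nI(M;X^n|K^n)\le\epsilon_2 .
\]
Since $F$ is a degraded version of $E_a$, we get $I(U;X^*|K^*)\le e(a)\le\epsilon_2/a$.

For the second bound, let $\tilde X=F$ if $F\in\X$, and let $\tilde X$ be a fixed element of $\X$ otherwise. Conditioning reduces entropy, so
\[
\sum_iH(\tilde X[i]\,|\,\tilde X_l[i],F[-i],M)\le\sum_iH(\tilde X[i]\,|\,\tilde X_l^n,\tilde X[{<}i],M)=H(\tilde X^n|\tilde X_l^n,M).
\]
By Fano's inequality, each of $H(X|\tilde X)$, $H(\tilde X|X)$, $H(X_l|\tilde X_l)$, and $H(\tilde X_l|X_l)$ is at most $\varphi(\beta)$. Removing the tildes at the two ends therefore costs at most $4n\varphi(\beta)$. With \eqref{eq:K}, this gives
\[
H(X^*|X_l^*,U)\le\frac1nH(X^n|X_l^n,M)+4\varphi(\beta)\le H(X|X_l,K)+\epsilon_2+4\varphi(\beta).
\]
The first bound gives $H(X^*|X_l^*,U,K^*)\ge H(X|X_l,K)-\epsilon_2/a$. Subtracting completes the proof.
\end{proof}

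\subsection{Choosing the Observation}
Given $Q$, a message may still depend on parts of $X^*$ that its speaker does not hold, because of the hidden coordinates. We measure this by the \emph{defect}
\[
\Delta(F)=\sum_{t=1}^r\Delta_t(F),\qquad \Delta_t(F)=I(M_t;X^*\,|\,X^*_{\sigma_t},M^{t-1},Q).
\]
The following lemma is the main step.

\begin{lem}\label{lem:defect}
Let $L\ge6$ be an integer.
\begin{enumerate}
\item There is an $(L^{-L},1/L)$-observation with $\Delta\le3r\lambda/L$.
\item If at most two users speak, there is an $(L^{-2},3/L)$-observation with $\Delta\le2\lambda/L$.
\item If the speakers lie in $\Sp$ and $q_0=\min_{x_\Sp}q(x_\Sp)>0$, there is a $(q_0/L,1/L)$-observation with $\Delta=0$.
\end{enumerate}
\end{lem}
\begin{proof}
We begin with three facts. Define
\[
\rho_t(F)=\frac1nI(M_t;X^n|F^n,M^{t-1})=\frac1n\big[H(M_t|F^n,M^{t-1})-H(M_t|X^n,M^{t-1})\big].
\]

(F1) \emph{Degrading $F$ does not decrease $\rho_t(F)$.} This is clear from the second expression.

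(F2) \emph{Let $F$ equal $\bot$ with probability $a$, the pair $(j,X_j)$ with probability $s_j$ for each user $j$, and $X$ otherwise, where the choice is independent of $X$. Then $\partial\rho_t/\partial s_j=\Delta_t$ for $j=\sigma_t$.} Indeed, $n\rho_t$ is affine in the probabilities used at any one coordinate. Showing $X_j[i]$ in place of $X[i]$ raises it by $I(M_t;X[i]\,|\,X_j[i],F[-i],M^{t-1})$. The sum of these terms over $i$ is $n\Delta_t$.

(F3) \emph{Let $j=\sigma_t$. If, given $F$, the input $X_j$ is independent of the tuple of the other speakers' inputs, then $\Delta_t(F)=0$.} Fix $i$ and condition on $(X_j[i],F[-i])$. Then $X_j^n$ is independent of the tuple $Y$ formed by $X[i]$ and the blocks of the other speakers. The probability of any value of $M^{t-1}$ given the inputs is a function of $X_j^n$ times a function of $Y$. So the independence survives conditioning on $M^{t-1}$. Since $M_t$ is drawn from $(X_j^n,M^{t-1})$, it is then independent of $X[i]$.

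\smallskip\emph{Part 1.}
Fix $t$, let $j=\sigma_t$, and put
\[
g_t^+(F)=I(M^t,Q;X^*|X_j^*),\qquad g_t^-(F)=I(M^{t-1},Q;X^*|X_j^*).
\]
Both lie in $[0,\lambda]$, neither increases when $F$ is degraded, and $\Delta_t=g_t^+-g_t^-$. Let $a,b>0$ with $a+b\le1$. For $0\le s\le b$, let $F_s$ equal $\bot$ with probability $a$, $(j,X_j)$ with probability $s$, and $X$ otherwise. Given $M^{t-1}$, the message $M_t$ depends on $X^n$ only through $X_j^n$. So by (F2),
\[
\int_0^b\Delta_t(F_s)\,ds\le\rho_t(F_b)\le H(X_j|F_b)\le a\lambda .
\]
Now $F_s$ is degraded from $E_a$, and $E_{a+b}$ is degraded from $F_s$. Hence $\Delta_t(F_s)\ge g_t^+(E_{a+b})-g_t^-(E_a)$, and
\begin{equation}\label{eq:scales}
g_t^+(E_{a+b})\le g_t^-(E_a)+a\lambda/b .
\end{equation}
Let $\alpha_m=L^{-m}$. Use \eqref{eq:scales} with $a=\alpha_{m+1}$ and $a+b=\alpha_m$, so that $a/b\le2/L$. This gives
\[
\Delta_t(E_{\alpha_m})\le g_t^-(E_{\alpha_{m+1}})-g_t^-(E_{\alpha_m})+2\lambda/L .
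\]
The sum over $m=1,\ldots,L$ telescopes and is at most $3\lambda$. Summing also over $t$, we find an $m\le L$ with $\Delta(E_{\alpha_m})\le3r\lambda/L$.

\smallskip\emph{Part 2.}
Say that the speakers are among users 1 and 2. Write $\rho_t(a,s_1,s_2)$ and $\Delta_t(a,s_1,s_2)$ for the observation in (F2) with all other $s_j$ equal to zero. Take $b=1/L$, $a=b^2$, and $s_1,s_2\in[0,b]$.

When the erasure probability is zero, $F$ always determines $X_1$ or $X_2$, so (F3) applies to every $t$. If $\sigma_t=1$, then (F2) gives $\rho_t(0,b,s_2)=\rho_t(0,0,s_2)$. By (F1), this is at most $\rho_t(a,0,s_2)$. Therefore
\[
\int_0^b\Delta_t(a,s_1,s_2)\,ds_1=\rho_t(a,b,s_2)-\rho_t(a,0,s_2)\le\rho_t(a,b,s_2)-\rho_t(0,b,s_2).
\]
By (F1), the last difference is nonnegative for every $t$, whoever speaks. We can bound its sum over all $t$. Let $F$ and $F'$ have parameters $(a,b,s_2)$ and $(0,b,s_2)$. Couple them so that $F'=X$ when $F=\bot$, and $F'=F$ otherwise. By the chain rule, the sum equals
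\[
\frac1n\big[H(M|F^n)-H(M|F^n,F'^{\,n})\big]\le H(F'|F)\le a\lambda .
\]
Thus the average of $\sum_{t:\sigma_t=1}\Delta_t(a,s_1,s_2)$ over $(s_1,s_2)\in[0,b]^2$ is at most $a\lambda/b=\lambda/L$. The same holds for user 2. So some point of the square has $\Delta\le2\lambda/L$, and there $\Pr\{F\ne X\}\le3/L$.

\smallskip\emph{Part 3.}
Given $X=x$, let $F=\bot$ with probability $q_0/(L\,q(x_\Sp))$, and let $F=x$ otherwise. This probability lies in $[q_0/L,1/L]$. Given $F=\bot$, the tuple $X_\Sp$ is uniform on a product set. Given any other value of $F$, it is constant. So (F3) applies to every $t$.
\end{proof}

\subsection{The One-Shot Protocol}
We now drop the stars from $X^*$ and $K^*$.

\begin{lem}\label{lem:protocol}
For every $\eta>0$ there is a $\gamma>0$, depending only on $\eta$ and the problem, with the following property. Suppose that \eqref{eq:factor} holds and that, for some observation, $\Delta$, $I(U;X|K)$, and $I(K;X|U,X_l)$, $l\in\A$, are all at most $\gamma$. Then there is an $\eta$-secure one-shot protocol of order $\sigma$.
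\end{lem}
\begin{proof}
Let $P$ be the law of $(U,X,K)$. Conditional laws given null events are chosen arbitrarily. Correlated sampling \cite{Hol} provides a random variable $\Gamma$ and a map $s$ such that, for all p.m.f.'s $\mu,\mu'$ on the alphabet of $K$,
\[
s(\Gamma,\mu)\text{ has law }\mu,\qquad \Pr\{s(\Gamma,\mu)\ne s(\Gamma,\mu')\}\le2\|\mu-\mu'\|.
\]
Only finitely many $\mu$ occur below, so $\Gamma$ may be taken to have a finite alphabet. The protocol is as follows.
\begin{enumerate}
\item User $\sigma_1$ draws $Q$ and $\Gamma$, independently of each other and of his input, and attaches them to his first message.
\item At step $t$, user $\sigma_t$ draws $M_t$ from $P(\cdot\,|X_{\sigma_t},M^{t-1},Q)$.
\item Each $l\in\A$ computes $\hat K_l=s(\Gamma,P_{K|U,X_l})$ and draws his output from $q(\cdot\,|X_l,\hat K_l)$.
\end{enumerate}

Compare this with an ideal experiment. In it $(U,X)$ has law $P$, the coin $\Gamma$ is independent of $(U,X)$, $K=s(\Gamma,P_{K|U,X})$, and the $Z_l$ are drawn independently from $q(\cdot\,|X_l,K)$. Then $(U,X,K)$ has law $P$. By \eqref{eq:factor}, $(X,Z)$ has law $q$ and $K$ is its common part.

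By the chain rule, the divergence of $P_{UX}$ from the law of $(U,X)$ in the protocol is exactly $\Delta$. In the ideal experiment, Pinsker's inequality gives $\Pr\{\hat K_l\ne K\}\le2\sqrt\gamma$. Hence the laws of $(U,\Gamma,X,Z)$ in the protocol and in the ideal experiment are within $(2k+1)\sqrt\gamma$. This bounds the error.

In the ideal experiment, $(X_l,K)$ is a function of $\Xi_l$, and $Z$ is drawn from $(X,K)$. So
\[
I(U,\Gamma;\Xi|\Xi_l)\le I(U,\Gamma;X|X_l,K)=I(U;X|X_l,K)+I(\Gamma;X|U,X_l,K).
\]
The first term is at most $\gamma$. The second is zero with $\hat K_l$ in place of $K$, since $(\Gamma,\hat K_l)$ is independent of $X$ given $(U,X_l)$. By the continuity bound it is at most $2\varphi(2\sqrt\gamma)$. Passing from the ideal experiment to the protocol adds at most $2\varphi((2k+1)\sqrt\gamma)$ to the leakage. All these bounds tend to zero with $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unbounded}]
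Given $\eta$, take $\gamma$ from Lemma~\ref{lem:protocol}. Choose $L\ge6$ with $2\lambda/L\le\gamma$ and $4\varphi(3/L)\le\gamma/2$. Let $a=L^{-2}$ if $|\Sp|\le2$, and $a=q_0/L$ otherwise. Choose $\epsilon$ so small that Lemma~\ref{lem:common} yields \eqref{eq:factor} and $2\epsilon_2/a\le\gamma/2$. These choices do not depend on $n$ or $\sigma$. Lemma~\ref{lem:local} and part 2 or 3 of Lemma~\ref{lem:defect} now supply the hypotheses of Lemma~\ref{lem:protocol}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The ``if'' part is immediate. For the other part, repeat the last argument with part 1 of Lemma~\ref{lem:defect}, taking $3r\lambda/L\le\gamma$ and $a=L^{-L}$. This gives an $\eta$-secure one-shot protocol of order $\sigma$ for every $\eta>0$.

Next we bound its alphabets, working from the first message to the last. Fix a prefix of positive probability, and let the next message take the value $m$ with conditional probability $w_m>0$. Associate with $m$ the law of $(X,\hat Z)$ and the numbers $H(X,\hat Z|X_l,\hat Z_l,M)$, $l\in\A$, all conditioned on the prefix extended by $m$. By Carath\'eodory's theorem there are probability weights $w'_m$, at most $|\X||\Z|+k$ of them nonzero, that give the same averages. Multiply the speaker's probability of sending $m$ by $w'_m/w_m$. The average posterior of $X$ is unchanged, so the new probabilities sum to one for every input that is possible at this prefix. The posterior given $m$ is also unchanged. Hence the error and the leakages of the protocol stay the same.

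Protocols of order $\sigma$ with these alphabet sizes form a compact set, on which the error and the leakages are continuous. A limit point as $\eta\to0$ is perfectly secure.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}\label{sec:rate}
If some rate is achievable, Theorem~\ref{thm:fixed} gives a perfectly secure protocol of order $(1)$. So assume that one exists, and call its message $U$.

\smallskip\noindent{\bf Achievability:}
We first modify this protocol. The law of $\Xi_{-l}$ given $(U,X_l,Z_l)$ equals $W_l$, by privacy. It also equals the law of $\Xi_{-l}$ given $(U,X_l)$, because $Z_l$ is drawn from $(U,X_l)$. Hence $W_l$ is a function of $(U,X_l)$, and $U-(X_l,W_l)-(X,W)$ is a Markov chain, where $W=(W_l)_{l\in\A}$.

Let each user compute $W_l$ and draw his output afresh from $q(z_l|x_l,w_l)$. Under $q$, the output $Z_l$ is independent of $\Xi_{-l}$ given $(X_l,W_l)$. So $q(z|x,w)=\prod_lq(z_l|x_l,w_l)$, and the modified protocol is still correct. Its law $p$ satisfies $U-(X_l,W_l)-\Xi$. It is therefore perfectly secure, and
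\begin{equation}\label{eq:rateid}
I(U;\Xi)=I(U;X_l)+H(W_l|X_l)\qquad(l\in\A).
\end{equation}

Fix $\delta>0$, and put $R'=I(U;\Xi)+\delta$ and $R=\max_lH(W_l|X_l)+2\delta$. Draw $\lceil2^{nR'}\rceil$ codewords $u^n(c)$ independently from $p_U^n$. Place each index $c$ independently and uniformly in one of $\lfloor2^{nR}\rfloor$ bins. In an ideal experiment, $C$ is a uniform index and $\Xi^n$ is the output of the memoryless channel $p_{\Xi|U}$ on $u^n(C)$.

The soft-covering lemma \cite[Lemma IV.1]{Cuff} states that, since $R'>I(U;\Xi)$, the expected distance between this law of $\Xi^n$ and $q^n$ tends to zero. By \eqref{eq:rateid}, $R'-R\le I(U;X_l)-\delta$. So joint typicality decoding recovers $C$ from its bin and $X_l^n$ with vanishing expected error, for each $l\in\A$. Fix codebooks and bins for which the distance and all the decoding errors tend to zero.

In the actual protocol, user 1 draws $C$ from its ideal conditional law given $X_1^n$ and broadcasts its bin. Each $l\in\A$ decodes $\hat C_l$ and passes $(u^n(\hat C_l),X_l^n)$ through $p_{Z_l|UX_l}$. Since
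\[
p(x,z|u)=p(x_1|u)\,q(x|x_1)\prod_{l\in\A}p(z_l|u,x_l),
\]
the protocol differs from the ideal experiment only in the law of $X_1^n$ and through decoding errors. The distance between the two joint laws thus tends to zero, which gives correctness. Also $p(\xi|u)=p(\xi_l|u)\,q(\xi|\xi_l)$, so $I(C;\Xi^n|\Xi_l^n)=0$ in the ideal experiment. By the continuity bound, the protocol leaks $o(n)$ bits.

\smallskip\noindent{\bf Converse:}
Take an $\epsilon$-secure protocol of rate $R$, and define $Z^n$ and $J$ as in Section~\ref{sec:main}. Fix $l\in\A$ and let $V=(M,X_l^n)$. The coordinates of $\Xi^n$ are independent given $\Xi_l^n$, so \eqref{eq:priv} gives
\[
\frac1n\sum_iI(V;\Xi_{-l}[i]\,|\,\Xi_l[i])\le\frac1n\sum_iI(M;\Xi[i]\,|\,\Xi_l^n)\le\epsilon_1 .
\]
Since $\hat Z_l^n$ is drawn from $V$, the continuity bound gives $I(Z_l[i];\Xi_{-l}[i]\,|\,V)\le2\varphi(\epsilon)$ for each $i$.

Consider the law of $\Xi_{-l}[J]$ given $(J,V,Z_l[J])$. By Pinsker's inequality, its expected distance from $W_l[J]$ is at most $\sqrt{\epsilon_1}$. Its expected distance from the law given $(J,V)$ alone is at most $\sqrt{2\varphi(\epsilon)}$. Now $W_l$ ranges over a fixed finite set of p.m.f.'s. Choosing the one nearest to the law given $(J,V)$ therefore recovers $W_l[J]$ with an error probability that tends to zero with $\epsilon$. By Fano's inequality, $H(W_l^n|V)\le nH(W_l[J]\,|\,J,V)\le n\epsilon_3$, where $\epsilon_3\to0$ as $\epsilon\to0$. Hence
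\[
nR\ge H(M)\ge I(M;W_l^n|X_l^n)\ge nH(W_l|X_l)-n\epsilon_3 .
\]
Letting $\epsilon\to0$ completes the proof. \hfill$\square$

\appendices
\section{Proof of Theorem~\ref{thm:det}}
\emph{Condition 3 implies condition 1.}
The users maintain a public set $B$ that contains the input, starting with $B=\Omega$. The speakers take turns cyclically. On his turn, speaker $j$ joins the points of $B$ that agree in $x_j$ or in $K$, and announces the component that contains the input. He can do so because $x_j$ determines this component. It becomes the new $B$.

Every such $B$ is a union of level sets of $K$. So the transcript is a function of $K$ and leaks nothing. After $|\Omega|$ cycles, $B$ has stopped changing and is $j$-connected for all $j\in\Sp$. As it is not forbidden, it is resolved. Each $l\in\A$ then knows $K$, and hence $Z_l$.

\smallskip\emph{The other implications.}
Condition 1 implies condition 2, and condition 2 implies asymptotic security with no bound on the number of messages. By Theorems~\ref{thm:fixed} and~\ref{thm:unbounded}, it remains to derive condition 3 from the existence of $\eta$-secure one-shot protocols for all $\eta>0$, with any numbers of messages.

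Apply Lemma~\ref{lem:common} with $n=1$. Since $Z$ is a function of $X$, \eqref{eq:factor} shows that $Z_l$ is a function of $(X_l,K)$. Let $P_x$ be the law of the transcript on input $x$. By \eqref{eq:K} and Pinsker's inequality, $\|P_x-P_{x'}\|\to0$ as $\eta\to0$ whenever $K(x)=K(x')$.

Suppose that $B$ is forbidden. Run the protocol on an input that is uniform on $B$, and let $\pi_t\in\mathbb R^B$ be the posterior after $t$ messages. This is a martingale, and
\begin{equation}\label{eq:post}
\E|\pi_r(x)-\pi_r(x')|=\frac2{|B|}\|P_x-P_{x'}\|.
\end{equation}
Its increment $\pi_t-\pi_{t-1}$ lies in $\mathcal L_{\sigma_t}(\pi_{t-1})$, where
\[
\mathcal L_j(\pi)=\Big\{v\in\mathbb R^B:\ v(x)=\pi(x)g(x_j)\text{ for some }g,\ \ \sum_xv(x)=0\Big\}.
\]
Let $N(v)=\sum(v(x)-v(x'))^2$, where the sum is over pairs in $B$ with $K(x)=K(x')$. Then $N(\pi_0)=0$, and $\E N(\pi_r)\to0$ by \eqref{eq:post}.

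Let $j\in\Sp$. If $v\in\mathcal L_j(\pi_0)$ and $N(v)=0$, then $v$ is constant because $B$ is $j$-connected, and so $v=0$. By compactness of the unit sphere, there is a $c>0$, independent of the protocol, such that
\[
N(v)\ge c\,|v|_2^2\qquad\text{whenever } j\in\Sp,\ \ |\pi-\pi_0|_2\le c,\ \ v\in\mathcal L_j(\pi).
\]
Let $\tau$ be the first $t$ with $|\pi_t-\pi_0|_2>c$, or $r$ if there is none. Martingale increments are orthogonal for every quadratic form, so
\[
c\,\E|\pi_\tau-\pi_0|_2^2\le\E N(\pi_\tau)\le\E N(\pi_r)\to0 .
\]
By Markov's inequality $\Pr\{\tau<r\}\to0$, and therefore $\pi_r\to\pi_0$ in probability. By \eqref{eq:post}, $\|P_x-P_{x'}\|\to0$ for \emph{all} $x,x'\in B$.

Since $B$ is not resolved, it contains points $x,x'$ with $x_l=x'_l$ for some $l\in\A$ and $K(x)\ne K(x')$. The correct outputs of user $l$ at these points differ, because $\Xi_l$ determines $K$. But his views at the two points are asymptotically indistinguishable. This contradicts correctness.

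\smallskip\emph{The test.}
Compute $K$, check that each $Z_l$ is a function of $(X_l,K)$, and carry out the splitting above on all of $\Omega$. An unresolved final set is forbidden. If all final sets are resolved, the protocol above is perfectly secure, and so condition 3 holds. Each step takes polynomial time. \hfill$\square$

\section{Details Omitted From Remark~\ref{rem:simul}}\label{app:simul}
Let $G$ be uniform on $\{1,2\}$, and let $B_1,B_2$ be uniform bits, all independent. Sender $j\in\{1,2\}$ holds $X_j=(G,B_j)$. Let $V$ equal $G$ with probability $3/4$ and $3-G$ otherwise. A receiver without input must output $Z=(V,B_V)$. Everyone sees a coin $\Gamma$ that is independent of the inputs. The senders draw their messages independently, sender $j$ from $(X_j^n,\Gamma)$. The leakage is $I(\Gamma,M_1,M_2;X^n|Z^n)$.

\smallskip\emph{A block protocol.}
The strong functional representation lemma \cite[Theorem 1]{LE} gives a finite-valued $\Gamma$, independent of $G^n$, such that $V^n$ is a function of $(G^n,\Gamma)$ and
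\[
I(\Gamma;G^n|V^n)\le\log(I(G^n;V^n)+1)+4.
\]
Both senders compute $V^n$. Sender $j$ sends $V^n$ and the bits $B_j[i]$ for which $V[i]=j$. The output has exactly the right law, and the messages are functions of $Z^n$. The leakage is therefore $I(\Gamma;G^n|V^n)\le\log(n+1)+4$.

\smallskip\emph{There is no perfectly secure protocol.}
Suppose that there is one, and fix a value of $\Gamma$. By privacy, the posterior of the inputs given any possible pair $(m_1,m_2)$ equals their posterior given the resulting output $(v,b)$. Its support is the set $\{B_v=b\}$, with $G$ and $B_{3-v}$ unrestricted. The same posterior is proportional to $p(m_1|g,b_1)\,p(m_2|g,b_2)$.

It follows that every possible $m_j$ is possible under both values of $G$. Moreover, $m_j$ alone determines $v$, since $v=j$ exactly when $m_j$ rules out a value of $B_j$. By the first of these facts, every possible $m_1$ occurs together with every possible $m_2$. So all possible messages determine the same $v$. Thus $V$ is a function of $\Gamma$ and is independent of $G$, a contradiction. \hfill$\square$

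\end{document}
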